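\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Uniform Ergodicity in a Bounded Convex Set:\\ A Proof by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loper bounded the total variation mixing of normally reflecting Brownian motion
in a bounded open convex set by the survival function of a one-dimensional
Brownian motion. We give a short proof of his full theorem, in every dimension
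and with no smoothness assumption on the boundary. It rests on one elementary
inequality for the Gaussian random walk projected onto the set, and uses no
coupling, It\^o calculus or maximum principle. About reflecting Brownian motion
we quote only its existence and uniqueness, the invariance of the uniform
measure, and its transition density on an interval.
\end{abstract}

\section{Introduction}

Fix a nonempty bounded open convex set $\Omega\subset\R^n$, and write $d$ for its
diameter and $\sigma$ for the uniform probability measure on it. Let
$p(t,x,\cdot)$ be the law at time $t$ of Brownian motion started at
$x\in\bar\Omega$ and reflected normally at $\partial\Omega$. We are interested in
how quickly $p(t,x,\cdot)$ approaches $\sigma$ in the distance
$\tv{\alpha-\beta}=\sup_A|\alpha(A)-\beta(A)|$.

Matthews \cite{matthews} obtained such rates for convex polyhedra. For general
convex sets, the Poincar\'e inequality of Payne and Weinberger
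\cite{pw,bebendorf} gives the rate $e^{-\pi^2t/2d^2}$ in $L^2$, provided the
initial law has a square-integrable density. Bubeck, Eldan and Lehec
\cite[Lemma 4]{bel} treated point masses, showing that
\[
\tv{p(t,x,\cdot)-p(t,y,\cdot)}\le \frac{|x-y|}{\sqrt{2\pi t}}.
\]
Loper \cite{loper} found a bound which holds for point masses and also has the
rate $e^{-\pi^2t/2d^2}$. It is expressed through the function
\[
F_d(t,k)=\sum_{j=0}^{\infty}e^{-\frac{\pi^2(2j+1)^2t}{8d^2}}\,
\frac{4(-1)^j}{\pi(2j+1)}\cos\left(\frac{(2j+1)\pi k}{2d}\right),
\qquad |k|\le d,
\]
the probability that a linear Brownian motion started at $k$ stays in $(-d,d)$ up
to time $t$.

\begin{thm*}[Loper]
Let $\Omega\subset\R^n$ be bounded, open and convex, with diameter $d>0$. For all
$t\ge0$ and $x,y\in\bar\Omega$,
\begin{align*}
\tv{p(t,x,\cdot)-p(t,y,\cdot)}&\le F_d(4t,d-|x-y|),\\
\tv{p(t,x,\cdot)-\sigma}&\le\int F_d(4t,d-|x-y|)\,\sigma(dy)\le F_d(4t,0).
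\end{align*}
The last bound is tight within a factor of $2$: if $\bar\Omega=[0,d]$, then
$F_d(4t,0)\le2\tv{p(t,0,\cdot)-\sigma}$.
\end{thm*}

\begin{proof}
See Section 3.
\end{proof}

We know of two earlier routes to this theorem.
\begin{enumerate}
\item Loper uses the mirror coupling of Atar and Burdzy \cite{ab}. One must first
construct the coupling, which solves a reflected stochastic equation with
coefficients singular on the diagonal, in a set whose boundary may have corners.
It\^o's formula, a time change and a pathwise comparison then bound the coupling
time.
\item Andrews and Clutterbuck (\cite[Theorem 4.1]{ac09}, \cite[Theorem 1]{ac13})
use a two-point maximum principle to bound the modulus of continuity of a
solution of the Neumann heat equation by a one-dimensional solution. They work
with smooth convex domains and regular solutions. To reach the theorem from
there, one needs regularity up to the boundary, an approximation of the initial
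data, and convergence of the heat semigroups along smooth approximations of
$\Omega$.
\end{enumerate}

The proof given here needs none of these steps. Replace the diffusion by the
random walk which takes a free Gaussian step and then moves to the nearest point
of $\bar\Omega$. The projection maps two points at distance $r$ to points at
distance at most $\min(r,d)$. Projection onto $[-d/2,d/2]$ does exactly this to
the pair $\pm r/2$. As a result, the walk in $\bar\Omega$ is controlled by the
same walk in the interval, with no error term (Lemma \ref{lem:step}). The theorem
follows by letting the step size tend to zero.

The ingredients have clear sources. Controlling a modulus of continuity by a
one-dimensional evolution is the idea of Andrews and Clutterbuck. The pairing of
mirror-image points in Equation \eqref{eq:pair} appears, for the Poisson kernel,
in Kiselev, Nazarov and Volberg \cite[Section 5]{knv}. It is the analytic
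counterpart of the discrete reflection coupling \cite{em}, which Durmus et al.\
\cite{durmus} use to dominate the distance between two chains by a
one-dimensional chain. The projected walk goes back to Tanaka \cite{tanaka}. Its
mixing is studied in \cite{bel} and by Altschuler and Talwar \cite{at}, who also
rely on the projection being $1$-Lipschitz. Our proof of its convergence is a
pathwise version of an argument of Lehec \cite[Section 3]{lehec}. What we add is
the exact comparison with the projected walk on the interval and the resulting
proof of the theorem. We have not found either in the literature.

Three sections follow.
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{Known results.} We define the process, state the facts we quote, and
prove that the projected walk converges.
\item \emph{Application of known results.} We compare the walk in $\bar\Omega$
with the walk in the interval, and deduce the theorem.
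\item \emph{Conclusions.} We note what the argument gives in discrete time.
\end{enumerate}

\section{Known results}

\begin{defn}\label{def:rbm}
Let $W$ be a standard Brownian motion in $\R^n$ with $W_0=0$, and let
$x\in\bar\Omega$. A \emph{reflecting Brownian motion in $\Omega$ started at $x$}
is a continuous adapted $\bar\Omega$-valued process
\[
X^x_t=x+W_t+\int_0^t\nu_s\,\mu(ds).
\]
Here $\mu$ is a locally finite random measure carried by
$\{s:X^x_s\in\partial\Omega\}$, and for $\mu$-almost every $s$ the vector $\nu_s$
is an inward unit normal:
\begin{equation}\label{eq:normal}
|\nu_s|=1,\qquad \langle X^x_s-z,\nu_s\rangle\le0\quad\text{for all }z\in\bar\Omega .
\end{equation}
We write $p(t,x,\cdot)$ for the law of $X^x_t$.
\end{defn}

\begin{thm}\label{thm:classical}
Let $\Omega$ be bounded, open and convex.
\begin{enumerate}
\item For each $x\in\bar\Omega$, the process $X^x$ exists and is pathwise unique.
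\item The uniform measure is invariant: $\int p(t,y,\cdot)\,\sigma(dy)=\sigma$.
\item If $\Omega=(0,d)$ and $t>0$, then $p(t,x,\cdot)$ has the density
\[
u\mapsto\frac1d+\frac2d\sum_{m=1}^\infty e^{-\frac{\pi^2m^2t}{2d^2}}
\cos\frac{m\pi x}{d}\cos\frac{m\pi u}{d}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
These facts are classical. See Tanaka \cite{tanaka} for the first, Saisho and
Tanaka \cite{st} or Bass and Hsu \cite{bh} for the second, and
\cite[Appendix 1]{bs} for the third.
\end{proof}

Let $I=[-d/2,d/2]$, and let $R^a$ be reflecting Brownian motion in $I$ started at
$a\in I$. We use the convention $\sgn0=0$.

\begin{cor}\label{cor:interval}
For $t>0$ and $0\le a\le d/2$, we have $\Prob(R^a_t=0)=0$ and
$\E\sgn R^a_t=F_d(4t,d-2a)$.
\end{cor}

\begin{proof}
The process $d/2-R^a$ is a reflecting Brownian motion in $[0,d]$ started at
$d/2-a$. Integrate its density against $\sgn(d/2-u)$. The constant term
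contributes nothing, and
$\int_0^d\sgn(d/2-u)\cos\frac{m\pi u}{d}\,du=\frac{2d}{m\pi}\sin\frac{m\pi}{2}$.
Only odd $m=2j+1$ survive, and they give the series for $F_d(4t,d-2a)$.
\end{proof}

Let $\Pi:\R^n\to\bar\Omega$ be the nearest-point projection. Since $\bar\Omega$ is
convex, $\Pi$ is $1$-Lipschitz. For a step size $h>0$, the \emph{projected walk}
has the transition operator
\[
Q_hf(x)=\E f\bigl(\Pi(x+\xi)\bigr),\qquad \xi\sim\mathcal N(0,h\,\mathrm{Id}_n).
\]

\begin{lem}\label{lem:limit}
Let $t>0$ and $x\in\bar\Omega$. If $f:\bar\Omega\to\R$ is bounded, Borel, and
almost surely continuous at the point $X^x_t$, then
$Q_{t/N}^Nf(x)\to\E f(X^x_t)$ as $N\to\infty$.
\end{lem}

\begin{proof}
Write $X=X^x$ and $h=t/N$. Put $x_0=x$ and
$x_{k+1}=\Pi(x_k+W_{(k+1)h}-W_{kh})$, so that $\E f(x_N)=Q_h^Nf(x)$. By bounded
convergence it suffices to show that $x_N\to X_t$ along every path. Let $\delta_h$
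be the maximum of $|W_s-W_r|$ over $r,s\in[0,t]$ with $|s-r|\le h$.

For $s\in[kh,(k+1)h]$, set $e_s=X_s-x_k-(W_s-W_{kh})$. The Brownian terms cancel,
so $e$ is continuous and of bounded variation, with $de_s=\nu_s\,\mu(ds)$.
Equation \eqref{eq:normal} with $z=x_k$ gives
$\langle e_s,\nu_s\rangle\le\delta_h$ for $\mu$-almost every such $s$. As $\Pi$
is $1$-Lipschitz and fixes $X_{(k+1)h}$,
\[
|X_{(k+1)h}-x_{k+1}|^2\le|e_{(k+1)h}|^2
=|e_{kh}|^2+2\int_{kh}^{(k+1)h}\langle e_s,\nu_s\rangle\,\mu(ds)
\le|X_{kh}-x_k|^2+2\delta_h\,\mu\bigl((kh,(k+1)h]\bigr).
\]
Summing over $k$ gives $|X_t-x_N|^2\le2\delta_h\,\mu([0,t])$. This tends to zero
because $W$ is continuous.
\end{proof}

\section{Application of known results}

Let $c(s)=\max(-d/2,\min(s,d/2))$ be the projection of $\R$ onto $I$, and let
$\gamma$ be the density of $\mathcal N(0,h)$. The projected walk in $I$ has the
transition operator
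\[
S_h\psi(a)=\int_\R\psi\bigl(c(a+s)\bigr)\,\gamma(s)\,ds .
\]
We say that $\psi:I\to\R$ \emph{controls} a bounded Borel function
$f:\bar\Omega\to\R$ if $\psi$ is odd and nondecreasing, and
\[
f(x)-f(y)\le\psi\bigl(|x-y|/2\bigr)\qquad\text{for all }x,y\in\bar\Omega .
\]

\begin{lem}\label{lem:step}
If $\psi$ controls $f$, then $S_h\psi$ controls $Q_hf$.
\end{lem}

\begin{proof}
Put $g=f\circ\Pi$ and $\varphi=\psi\circ c$. The function $\varphi$ is odd and
nondecreasing, and hence so is its Gaussian average $S_h\psi$. Since
$|\Pi z-\Pi z'|\le\min(|z-z'|,d)=2c(|z-z'|/2)$, we have
\begin{equation}\label{eq:extend}
g(z)-g(z')\le\varphi\bigl(|z-z'|/2\bigr)\qquad\text{for all }z,z'\in\R^n .
\end{equation}

Given $x,y\in\bar\Omega$, choose orthonormal coordinates
$\R^n=\R\times\R^{n-1}$ in which $x=(a,0)$ and $y=(-a,0)$, where $a=|x-y|/2$.
Write $\xi=(\xi_1,\xi')$ and $G(s)=\E g(s,\xi')$. For $s\ge0$, Equation
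\eqref{eq:extend} gives $G(s)-G(-s)\le\varphi(s)$, and we also have
$\gamma(s-a)\ge\gamma(s+a)$. Pairing $s$ with $-s$, we obtain
\begin{equation}\label{eq:pair}
\begin{aligned}
Q_hf(x)-Q_hf(y)
&=\int_0^\infty\bigl[G(s)-G(-s)\bigr]\bigl[\gamma(s-a)-\gamma(s+a)\bigr]\,ds\\
&\le\int_0^\infty\varphi(s)\bigl[\gamma(s-a)-\gamma(s+a)\bigr]\,ds
=\int_\R\varphi(s)\,\gamma(s-a)\,ds=S_h\psi(a),
\end{aligned}
\end{equation}
where the second equality holds because $\varphi$ is odd.
\end{proof}

We can now restate and prove the theorem.

\begin{thm*}[Loper]
Let $\Omega\subset\R^n$ be bounded, open and convex, with diameter $d>0$. For all
$t\ge0$ and $x,y\in\bar\Omega$,
\begin{align*}
\tv{p(t,x,\cdot)-p(t,y,\cdot)}&\le F_d(4t,d-|x-y|),\\
\tv{p(t,x,\cdot)-\sigma}&\le\int F_d(4t,d-|x-y|)\,\sigma(dy)\le F_d(4t,0).
\end{align*}
If $\bar\Omega=[0,d]$, then $F_d(4t,0)\le2\tv{p(t,0,\cdot)-\sigma}$.
\end{thm*}

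\begin{proof}
The case $t=0$ is immediate from $F_d(0,k)=\mathbb I_{|k|<d}$, so let $t>0$. Put
$a=|x-y|/2$. Every continuous $f:\bar\Omega\to[0,1]$ is controlled by $\sgn$, so
$N$ applications of Lemma \ref{lem:step} give
\begin{equation}\label{eq:discrete}
Q_h^Nf(x)-Q_h^Nf(y)\le S_h^N\sgn(a).
\end{equation}
Take $h=t/N$ and let $N\to\infty$. Lemma \ref{lem:limit} applies to $f$ in
$\bar\Omega$. It also applies to $\sgn$ in $I$, because $R^a_t\ne0$ almost
surely. With Corollary \ref{cor:interval}, this yields
\[
\E f(X^x_t)-\E f(X^y_t)\le\E\sgn R^a_t=F_d(4t,d-|x-y|).
\]
The supremum of the left side over all such $f$ is the total variation distance,
so the first bound is proved.

By the invariance of $\sigma$,
\[
\tv{p(t,x,\cdot)-\sigma}\le\int\tv{p(t,x,\cdot)-p(t,y,\cdot)}\,\sigma(dy)
\le\int F_d(4t,d-|x-y|)\,\sigma(dy).
\]
On $[0,d/2]$ the function $a\mapsto F_d(4t,d-2a)$ is the limit of the
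nondecreasing functions $S_{t/N}^N\sgn$. It is therefore at most $F_d(4t,0)$, its
value at $a=d/2$.

Finally, if $\bar\Omega=[0,d]$, then $d/2-X^0$ has the law of $R^{d/2}$. Testing
on the set $[0,d/2)$ gives
\[
2\tv{p(t,0,\cdot)-\sigma}\ge2\,\Prob(R^{d/2}_t>0)-1=\E\sgn R^{d/2}_t=F_d(4t,0).
\qedhere
\]
\end{proof}

\section{Conclusions}

The comparison with the interval is exact before any limit is taken. Equation
\eqref{eq:discrete} holds equally for indicators of Borel sets. So for every $h>0$
and $N\ge1$, the laws after $N$ steps of the projected walks started at $x$ and
$y$ are within $S_h^N\sgn(|x-y|/2)$ in total variation. Equality holds when
$\bar\Omega=I$ and $y=-x$, as one sees by testing on $(0,d/2]$. The same test set
shows that the first bound of the theorem is an equality in that case.

Equation \eqref{eq:pair} does not require the two Gaussians to be centered in
$\bar\Omega$. Since $S_h\psi$ is nondecreasing, Lemma \ref{lem:step} and the
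discrete bound therefore also hold for the chain $x\mapsto\Pi(Tx+\xi)$, where
$T:\bar\Omega\to\R^n$ is any $1$-Lipschitz map. This includes the projected
Langevin algorithm of \cite{bel,at} whenever its gradient step is $1$-Lipschitz.

The comparison concerns pairs of starting points. It does not identify the convex
set which maximizes the distance to $\sigma$ at a given time, and we leave open
how much of the factor $2$ can be removed.

\end{document}
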